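# Repeated Local Privatization Is Equivalent to a Schatten-Norm Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which locally differentially private (LDP) mechanisms can be written as a cascade of $r$ less private ones. For privacy parameters at most one, we show that these are the mechanisms whose centered likelihood-ratio matrix has small Schatten $2/r$-norm under all weights. The equivalence holds up to a factor of 7 in each parameter, for every depth and all finite alphabets. We also construct $(0,\delta)$-LDP mechanisms, with $\delta$ arbitrarily small, in which one factor of every factorization is almost non-private. We then derive matching upper and lower bounds for estimation through a cascade. In particular, the information carried by $n$ outputs grows as $n^{1/r}$, whereas contraction coefficients only give a linear bound.

## I. Introduction

Local differential privacy (LDP) [1] allows data to be collected without a trusted curator, since each record is randomized before it leaves its owner. The statistical cost of this randomization is commonly analyzed by treating the mechanism as a contraction [2]. Asoodeh, Aliakbarpour and Calmon [3] turned this view into an equivalence: a mechanism is $(\varepsilon,\delta)$-LDP exactly when it contracts the $\mathsf E_{e^\varepsilon}$-divergence by the factor $\delta$.

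Contraction coefficients are submultiplicative, so privatizing a record repeatedly improves its privacy. For instance, an $(\varepsilon,\delta_1)$-LDP mechanism followed by an $(\varepsilon,\delta_2)$-LDP mechanism is $(\varepsilon,\delta_1\delta_2)$-LDP. Amplification of this kind was studied in [4], and further contraction bounds for LDP mechanisms appear in [5]–[7].

In this work, we ask the converse question. *If a mechanism is as private as a cascade, is it a cascade? If not, what else is lost in repeated privatization?* For pure LDP with two input symbols, the answer to the first question is yes (see Section II). Since contraction coefficients are determined by pairs of inputs [8], their worst-case values cannot distinguish cascades from other mechanisms of the same privacy.

The two classes turn out to be very different on large alphabets. Given a mechanism $\mathsf K$, let $\mu$ be its output distribution under a uniform input, and define
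$$A_{\mathsf K}(x,z):=\frac{\mathsf K(z|x)}{\mu(z)}-1,\qquad \Gamma_r(A):=\max_{p,q}\Big\|\big[\sqrt{p_x}\,A(x,z)\sqrt{q_z}\big]_{x,z}\Big\|_{S_{2/r}}. \tag{1}$$
Here $p,q$ range over probability vectors, and $\|\cdot\|_{S_a}$ is the $\ell_a$ (quasi-)norm of the singular values. We show that, up to a constant factor in each $\varepsilon_i\le1$,
$$\mathsf K=\mathsf K_1\cdots\mathsf K_r\ \text{ with each }\mathsf K_i\text{ being }\varepsilon_i\text{-LDP}\quad\Longleftrightarrow\quad\Gamma_r(A_{\mathsf K})\le\varepsilon_1\cdots\varepsilon_r .$$

This has sharp statistical consequences. Let $N=n\varepsilon_1^2\cdots\varepsilon_r^2\ge1$. The largest amount of information that $n$ outputs of a cascade can carry is of order $N^{1/r}$, against $N$ for a single mechanism of the same privacy. Similarly, the minimax risk of mean estimation in the $d$-dimensional unit ball is of order $\min\{1,d^r/N\}$, against $\min\{1,d/N\}$.

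We are not aware of earlier work on this question. The closest result is due to Edmonds, Nikolov and Ullman [9], who characterized the cost of linear queries under one non-interactive LDP stage by the factorization norm $\gamma_2$, which equals $\Gamma_2$. Acharya, Canonne and Tyagi [10] used the spectrum of a single channel to prove lower bounds and to separate public from private randomness. Our construction of cascades adapts Blei's Riesz-product proof of the multilinear Grothendieck inequality [11].

**Notation.** Alphabets are finite but otherwise arbitrary, except for the input in Corollary 3. Outputs that never occur are discarded. We write $\mathsf K_1\mathsf K_2$ for $\mathsf K_1$ followed by $\mathsf K_2$, and $P\mathsf K$ for the output distribution under the input distribution $P$. The singular values of $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$. Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $r$.

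## II. Preliminaries

### A. Local Differential Privacy

A mechanism $\mathsf K:\mathcal X\to\mathcal P(\mathcal Z)$ is $(\varepsilon,\delta)$-LDP if $\mathsf K(S|x)\le e^\varepsilon\mathsf K(S|x')+\delta$ for all $x,x',S$. It is $\varepsilon$-LDP if this holds with $\delta=0$. Let $\mathsf E_\gamma(P\|Q):=\sum_z(P(z)-\gamma Q(z))_+$. By [3, Theorem 1], an $(\varepsilon,\delta)$-LDP mechanism satisfies
$$\mathsf E_{e^\varepsilon}(P\mathsf K\|Q\mathsf K)\le\delta\,\mathsf E_{e^\varepsilon}(P\|Q)\le\delta\qquad\forall P,Q. \tag{2}$$

### B. Cascades

**Definition 1.** For $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_r)\in(0,\infty)^r$, let $\mathcal C(\boldsymbol\varepsilon)$ be the collection of products $\mathsf K_1\cdots\mathsf K_r$ in which $\mathsf K_i$ is $\varepsilon_i$-LDP. The intermediate alphabets may have any size.

Throughout, we put
$$\theta_i:=\tanh\frac{\varepsilon_i}2,\qquad\Lambda:=2\prod_{i=1}^r\sinh\frac{\varepsilon_i}2,\qquad\lambda:=\frac12\prod_{i=1}^r\frac{\theta_i}3,\qquad N:=n\prod_{i=1}^r\varepsilon_i^2 .$$

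Every $\varepsilon$-LDP mechanism with two inputs is a post-processing of binary randomized response with parameter $\varepsilon$ [12]. Moreover, $\tanh(\varepsilon/2)$ multiplies when binary randomized responses are cascaded. Hence every member of $\mathcal C(\boldsymbol\varepsilon)$ is $\varepsilon$-LDP with $\tanh(\varepsilon/2)=\prod_i\theta_i$, and the converse holds when $|\mathcal X|=2$.

### C. Schatten Norms

We use the following standard facts [13]:

- Horn's inequality: $\prod_{j\le m}\sigma_j(MM')\le\prod_{j\le m}\sigma_j(M)\sigma_j(M')$.
- Hölder's inequality: $\|MM'\|_{S_c}\le\|M\|_{S_a}\|M'\|_{S_b}$ for $a,b\in(0,\infty]$ and $1/c=1/a+1/b$.
- Mirsky's inequality: $\sum_j(\sigma_j(M)-\sigma_j(M'))^2\le\|M-M'\|_{S_2}^2$.

Comparing $\ell_{2/m}$ with $\ell_2$ gives
$$\max_{x,z}|A(x,z)|=\Gamma_1(A)\le\Gamma_m(A)\le(\operatorname{rank}A)^{(m-1)/2}\,\Gamma_1(A). \tag{3}$$
The next lemma describes $\Gamma_m$ through factorizations. For $m=2$, it is the known duality between $\gamma_2$ and weighted trace norms [14].

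**Lemma 1.** *Let $m\ge2$.*

*(a) If $A(x,z)=\langle b_x,Mc_z\rangle$, then $\Gamma_m(A)\le\max_x\|b_x\|\cdot\|M\|_{S_{2/(m-2)}}\cdot\max_z\|c_z\|$.*

*(b) If $\Gamma_m(A)<1$, then $A(x,z)=\sum_jb_x(j)\,u_j^{m-2}\,c_z(j)$ for some vectors $b_x,u,c_z$ of Euclidean norm at most one.*

## III. Cascades As a Schatten-Norm Ball

Our main result locates $\mathcal C(\boldsymbol\varepsilon)$ between two level sets of $\Gamma_r$.

**Theorem 1.** *For every $r\ge2$ and every $\boldsymbol\varepsilon$,*
$$\Gamma_r(A_{\mathsf K})\le\lambda\ \Longrightarrow\ \mathsf K\in\mathcal C(\boldsymbol\varepsilon)\ \Longrightarrow\ \Gamma_r(A_{\mathsf K})\le\Lambda .$$
*In particular, if all $\varepsilon_i\le1$, then $\mathcal C(\boldsymbol\varepsilon/7)\subseteq\{\mathsf K:\Gamma_r(A_{\mathsf K})\le\lambda\}\subseteq\mathcal C(\boldsymbol\varepsilon)$.*

One stage of privatization bounds the entries of $A_{\mathsf K}$. Two stages force these entries to be inner products of short vectors, and each further stage forces the singular values to decay faster. For $\varepsilon_i\le1$ and up to constants, the class depends only on $r$ and on the product of the $\varepsilon_i$.

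*Example 1 (Randomized response).* For $k$-ary randomized response, $A_{\mathsf K}(x,z)=tk\langle v_x,v_z\rangle$, where $t=\frac{e^\varepsilon-1}{e^\varepsilon+k-1}$ and $v_x=e_x-\frac1k\mathbf 1$. The vectors $v_x$ span $k-1$ dimensions. Lemma 1(a) and uniform weights in (1) give matching bounds, so $\Gamma_r(A_{\mathsf K})=t(k-1)^{r/2}$ for $r\ge2$. For small $\varepsilon$, this mechanism therefore splits into two $O(\sqrt\varepsilon)$-LDP stages for every $k$. Splitting it into three requires $\varepsilon_1\varepsilon_2\varepsilon_3\gtrsim\varepsilon\sqrt k$ when all $\varepsilon_i\le 1$.

*Example 2 (Hadamard response).* Let $H$ be a $d\times d$ Hadamard matrix and let $\theta=\tanh(\varepsilon/2)$. On $\{\pm1\}\times[d]$, consider the following $\varepsilon$-LDP variant of the mechanism in [15]:
$$\mathsf K\big((s',j)\,|\,(s,i)\big)=\frac{1+\theta ss'H_{ij}}{2d}. \tag{4}$$
Uniform weights give $d$ singular values equal to $\theta/\sqrt d$. Together with (3), this yields $\Gamma_r(A_{\mathsf K})=\theta d^{(r-1)/2}$. Thus, however small $\varepsilon>0$ is and however large $\varepsilon_1,\varepsilon_2$ are, this mechanism lies outside $\mathcal C(\varepsilon_1,\varepsilon_2)$ once $d$ is large.

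The second example is the worst case.

**Corollary 1.** *Let $r,k\ge2$ and all $\varepsilon_i\le1$. Let $\varepsilon^*$ be the supremum of those $\varepsilon$ for which every $\varepsilon$-LDP mechanism with $k$ inputs belongs to $\mathcal C(\boldsymbol\varepsilon)$. Then*
$$\varepsilon^*\asymp\varepsilon_1\cdots\varepsilon_r\,k^{-(r-1)/2}.$$

The rule $\delta=\delta_1\delta_2$ for approximate privacy has no alphabet-free converse either.

**Theorem 2.** *For every $\delta>0$ and $\delta'<1$, there is a $(0,\delta)$-LDP mechanism that is not a product of two $(\varepsilon,\delta')$-LDP mechanisms for any $\varepsilon<\infty$.*

In the next two sections, we turn to estimation. The following explicit cascade supplies most of the achievability results.

**Lemma 2.** *Let $r\ge1$, let $b_x,u\in\mathbb R^L$ have norm at most one, and put $\beta=\prod_i(\theta_i/\sqrt e)$. There is $\mathsf K\in\mathcal C(\boldsymbol\varepsilon)$ with output $Z\in\{\pm1\}^L$ such that*
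$$\mathbb E[Z(l)\,|\,X=x]=\beta\,b_x(l)\,u_l^{r-1}\quad\text{and}\quad\mathsf K(z|x)\le2\cdot2^{-L}.$$

## IV. Private Minimax Risk

We work in the non-interactive setting of [3]. The samples $X_1,\dots,X_n$ are i.i.d. from an unknown $P$, and the estimator $\Psi$ observes the output $Z^n$ of $\mathsf K^{\otimes n}$. We now require $\mathsf K$ to be a cascade. Its stages may be designed jointly.

### A. Linear Queries

Given a matrix $W$ with rows indexed by $\mathcal X$, the goal is to estimate each $\mathbb E_P[W(X,j)]$. Define
$$\mathcal R_n(W,\boldsymbol\varepsilon):=\inf_{\mathsf K\in\mathcal C(\boldsymbol\varepsilon)}\inf_\Psi\sup_P\max_j\mathbb E\Big[\big(\Psi_j(Z^n)-\mathbb E_P[W(X,j)]\big)^2\Big].$$
Write $\operatorname{osc}(M):=\max_{j,x,x'}|M(x,j)-M(x',j)|$. The estimator acts as one more factor, and so the relevant quantity is $\Gamma_{r+1}$.

**Theorem 3.** *Let $r\ge1$ and all $\varepsilon_i\le1$. For every $W$ and $n$,*
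$$\sqrt{\mathcal R_n(W,\boldsymbol\varepsilon)}\asymp\inf_V\Big\{\operatorname{osc}(W-V)+\frac{\Gamma_{r+1}(V)}{\sqrt N}\Big\}.$$

The case $r=1$ is a version of the factorization theorem of [9], which covers more general one-stage protocols. Our lower bound uses the dual form of Le Cam's method developed by Polyanskiy and Wu [16].

*Example 3 (Frequency estimation).* Take $W=I_k$, so that the queries are the probabilities of the $k\ge2$ symbols.

**Corollary 2.** *If all $\varepsilon_i\le1$, then*
$$\min\Big\{1,\frac{k^{r-1}}N,\frac1{N^{1/r}}\Big\}\lesssim\mathcal R_n(I_k,\boldsymbol\varepsilon)\lesssim\min\Big\{1,\frac{k^{r-1}}N,\frac{(\log k)^{1-1/r}}{N^{1/r}}\Big\}.$$

The bounds differ by at most a logarithmic factor. For one stage, they give the familiar rate $1/N$. On large alphabets, a second stage changes the exponent from $1$ to $1/2$.

**Remark 1.** It matters that all users apply the same mechanism and share no randomness with the analyst. Suppose instead that each user and the analyst share a uniformly random function $h:[k]\to\{\pm1\}$, and that $h(X)$ is sent through $r$ binary randomized responses. Then $h(j)Z/\prod_i\theta_i$ is unbiased for $P(j)$, and the risk is $\lesssim1/N$. Shared randomness thus improves the exponent of the rate for every $r\ge2$.

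### B. Distribution Estimation under Approximate Privacy

When $\delta>0$, the singular values of a stage still decay, but only down to the level $\sqrt\delta$.

**Lemma 3.** *Let $\mathsf K$ be $(\varepsilon,\delta)$-LDP, let $p$ be an input distribution, and put $\mu=p\mathsf K$. The operator $T:L^2(\mu)\to L^2(p)$ with kernel $\mathsf K(z|x)/\mu(z)-1$ satisfies*
$$\sigma_j(T)^2\le12\Big(\delta+\frac{\sinh^2(\varepsilon/2)}j\Big).$$

This suffices for a sharp result at all privacy levels. Let $\mathcal R_n^{(r)}(k,\varepsilon,\delta)$ be the minimax risk of estimating a distribution on $k\ge2$ symbols under squared $\ell_2$ loss, when $\mathsf K$ is a product of $r$ mechanisms that are each $(\varepsilon,\delta)$-LDP.

**Theorem 4.** *For $\varepsilon\ge0$ and $\delta\in[0,1]$, let $\rho:=\min\{1,\ \delta+\sinh^2(\varepsilon/2)/k\}$. Then*
$$\frac1{n\rho^r+k}\lesssim\mathcal R_n^{(r)}(k,\varepsilon,\delta)\lesssim\frac1{n\rho^r}.$$

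The bounds match once $n\rho^r\ge k$, so the effective sample size is $n\rho^r$. The case $r=1$, $\delta=0$ is known [15], [17]. For $\delta=0$ and $\varepsilon\le1$, the risk is of order $k^r/(n\varepsilon^{2r})$. Applying the one-stage result to the end-to-end privacy parameter gives only $k/(n\varepsilon^{2r})$.

## V. Mutual Information of Cascades

Let $\Theta$ be any random variable, let $X^n$ be i.i.d. from $P_\Theta$ given $\Theta$, and let $Z^n$ be the output of $\mathsf K^{\otimes n}$. The quantity $I(\Theta;Z^n)$ controls Fano's method and the mutual-information bound on Bayesian risk in [3]. When $X_1=\dots=X_n=\Theta$, it measures what $n$ reports reveal about one record.

**Theorem 5.** *For every $r\ge1$, every $\boldsymbol\varepsilon$ and every $\mathsf K\in\mathcal C(\boldsymbol\varepsilon)$,*
$$I(\Theta;Z^n)\le\min\Big\{n\Lambda^2,\ \Big(\frac r2+e^{\varepsilon_r}\Big)(n\Lambda^2)^{1/r}\Big\}.$$
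*If all $\varepsilon_i\le1$, the supremum of $I(\Theta;Z^n)$ over all alphabets, models and cascades is $\asymp\min\{N,N^{1/r}\}$. This order is attained with $X_1=\dots=X_n=\Theta$.*

The bound does not depend on the alphabets or on the dimension of $\Theta$. Extracting $b\geq 1$ nats through a cascade thus takes on the order of $b^r/\prod_i\varepsilon_i^2$ reports.

*Example 4 (Mean estimation in an $\ell_2$-ball).* For one stage, this problem was studied in [2], [3]. Theorem 5 gives its rate at every depth.

**Corollary 3.** *Let all $\varepsilon_i\le1$. Over $\mathsf K\in\mathcal C(\boldsymbol\varepsilon)$, the minimax squared $\ell_2$ risk of estimating the mean of a distribution on the unit ball of $\mathbb R^d$ is $\asymp\min\{1,d^r/N\}$.*

## Appendix

We first record two constructions used in several proofs.

*Centered operators.* Let $\mathsf K=\mathsf K_1\cdots\mathsf K_r$ be any product of kernels. Let $\mu_0$ be uniform, put $\mu_i=\mu_{i-1}\mathsf K_i$, and discard letters of mass zero. Thus $\mu_r=\mu$. Define $A_i(y,y')=\mathsf K_i(y'|y)/\mu_i(y')-1$, and define $T_i:L^2(\mu_i)\to L^2(\mu_{i-1})$ by
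$$(T_i\phi)(y)=\sum_{y'}\mu_i(y')A_i(y,y')\phi(y')=\sum_{y'}\mathsf K_i(y'|y)\phi(y')-\mathbb E_{\mu_i}[\phi].$$
Each $T_i$ is a centered conditional expectation, so it has norm at most one. Define $T$ from $A_{\mathsf K}$ in the same way. The tower property gives
$$T=T_1\cdots T_r,\qquad(T\phi)(x)=\big\langle A_1(x,\cdot),\,T_2\cdots T_r\phi\big\rangle_{\mu_1}. \tag{5}$$

Now suppose that $\mathsf K_i$ is $\varepsilon_i$-LDP. A random variable with mean one and values in $[a,a']$ has variance at most $(a'-1)(1-a)$. Each row of $1+A_i$ has $\mu_i$-mean one and lies in $[e^{-\varepsilon_i},e^{\varepsilon_i}]$. Each column has $\mu_{i-1}$-mean one and lies in some interval $[a,e^{\varepsilon_i}a]$. Maximizing over $a$, we obtain
$$\|A_i(y,\cdot)\|_{\mu_i}\le2\sinh\frac{\varepsilon_i}2,\qquad\|A_i(\cdot,y')\|_{\mu_{i-1}}\le\sinh\frac{\varepsilon_i}2,\qquad\|T_i\|_{S_2}\le\sinh\frac{\varepsilon_i}2. \tag{6}$$
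Every output distribution of $\mathsf K$ is at least $e^{-\varepsilon_r}\mu$. Since $D_{\mathsf{KL}}\le\chi^2$, it follows that
$$D_{\mathsf{KL}}(P\mathsf K\|Q\mathsf K)\le e^{\varepsilon_r}\|(P-Q)A_{\mathsf K}\|_\mu^2. \tag{7}$$

*Riesz products.* For $a\in\mathbb R^L$ with $\|a\|\le1$, define
$$R_a(\omega)=\operatorname{Im}\prod_{l=1}^L(1+\mathrm i\,a_l\omega_l),\qquad\omega\in\{\pm1\}^L.$$
Its Fourier coefficient $\hat R_a(S)$ vanishes for even $|S|$ and equals $\pm\prod_{l\in S}a_l$ for odd $|S|$. We also have $|R_a|^2\le\prod_l(1+a_l^2)$ and $\sum_{|S|=j}\prod_{l\in S}a_l^2\le1/j!$. Hence $R_a$ has mean zero and
$$|R_a|\le\sqrt e,\qquad\hat R_a(\{l\})=a_l,\qquad\sum_{|S|\ge3}\hat R_a(S)^2\le\sinh1-1<0.42^2. \tag{8}$$

**Proof of Lemma 1.** For (a), the weighted matrix in (1) is the product of the matrix with rows $\sqrt{p_x}\,b_x$, the matrix $M$, and the matrix with columns $\sqrt{q_z}\,c_z$. The outer factors have $S_2$-norms at most $\max_x\|b_x\|$ and $\max_z\|c_z\|$. Hölder's inequality gives the claim.

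For (b), we use a change of density in the manner of Lewis [18]. Assume $A\ne0$. Let $B$ be the weighted matrix in (1), and let $F(p,q)=\sum_j\sigma_j(B)^{2/m}$, so that $F\le\Gamma_m(A)^{2/m}<1$. For $\xi>0$, the function
$$m\log F+\xi\sum_x\log p_x+\xi\sum_z\log q_z$$
attains its maximum at probability vectors of full support. At this point, write the singular value decomposition as $B(x,z)=\sum_j\sigma_jU_{xj}V_{zj}$ with all $\sigma_j>0$. Put
$$u_j=\sigma_j^{1/m},\qquad b_x(j)=u_jU_{xj}/\sqrt{p_x},\qquad c_z(j)=u_jV_{zj}/\sqrt{q_z}.$$
These vectors represent $A$ as required, and $\|u\|^2=\sum_xp_x\|b_x\|^2=F$.

When $p$ varies over positive vectors, the row space of $B$ stays fixed, and $B^\top B$ is positive definite on it. Let $B_x$ be the $x$-th row. Differentiating $F=\operatorname{tr}(B^\top B)^{1/m}$ on the row space gives
$$m\frac{\partial F}{\partial p_x}=\frac{\langle B_x,(B^\top B)^{1/m-1}B_x\rangle}{p_x}=\|b_x\|^2 .$$
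By stationarity, $\|b_x\|^2/F+\xi/p_x$ does not depend on $x$. Its $p$-average is $1+\xi|\mathcal X|$, so $\|b_x\|^2\le(1+\xi|\mathcal X|)F$. In the same way, $\|c_z\|^2\le(1+\xi|\mathcal Z|)F$. Both bounds are at most one for small $\xi$. ∎

**Proof of Theorem 1.** Let $\mathsf K\in\mathcal C(\boldsymbol\varepsilon)$. Taking $\phi=\mathbf 1_{\{z\}}/\mu(z)$ in (5) gives
$$A_{\mathsf K}(x,z)=\big\langle A_1(x,\cdot),\,T_2\cdots T_{r-1}A_r(\cdot,z)\big\rangle_{\mu_1}.$$
By Hölder's inequality and (6), $\|T_2\cdots T_{r-1}\|_{S_{2/(r-2)}}\le\prod_{i=2}^{r-1}\sinh(\varepsilon_i/2)$, where the empty product of operators is the identity. Lemma 1(a) and (6) now give $\Gamma_r(A_{\mathsf K})\le\Lambda$.

For the other implication, define a *representation of size $t$* of a matrix $A$ to be a family of mean-zero functions $f_x,g,h_z:\{\pm1\}^L\to[-t,t]$, for some $L$, such that
$$A(x,z)=\sum_{S\ne\emptyset}\hat f_x(S)\,\hat g(S)^{r-2}\,\hat h_z(S). \tag{9}$$
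The middle factor is omitted when $r=2$. Let $\tau(A)$ be the infimum of the possible sizes. The next claim follows Blei's iteration [11].

**Claim.** $\tau(A)\le2.9\,\Gamma_r(A)^{1/r}$.

*Proof of Claim.* Scaling gives $\tau(cA)=|c|^{1/r}\tau(A)$. Placing two representations on disjoint sets of coordinates and adding the corresponding functions gives $\tau(A+A')\le\tau(A)+\tau(A')$.

Let $\tau^*$ be the supremum of $\tau(A)$ over $\mathcal X\times\mathcal Z$ matrices with $\Gamma_r(A)<1$. It is finite. Indeed, by (3), the functions $f_x=\omega_x$, $g=\sum_{x'}\omega_{x'}$ and $h_z=\sum_{x'}A(x',z)\omega_{x'}$ form a representation of size $|\mathcal X|$. By scaling, $\tau(A)\le\tau^*\Gamma_r(A)^{1/r}$ for all $A$.

Suppose that $\Gamma_r(A)<1$, and take $b_x,u,c_z$ from Lemma 1(b). By (8), the functions $R_{b_x},R_u,R_{c_z}$ form a representation of size $\sqrt e$ of $A+E$, where $E$ collects the terms with $|S|\ge3$. Lemma 1(a), with $M$ diagonal, and (8) give $\Gamma_r(E)\le0.42^r$. Hence $\tau(A)\le\sqrt e+0.42\,\tau^*$. Taking the supremum yields $\tau^*\le\sqrt e/0.58<2.9$. ∎

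Now suppose that $\Gamma_r(A_{\mathsf K})\le\lambda$. By the claim, $A_{\mathsf K}$ has a representation of size $t$ with $t^r=\frac12\prod_i\theta_i$. Put $\bar h=\sum_z\mu(z)h_z$. Since $\sum_z\mu(z)A_{\mathsf K}(x,z)=0$, identity (9) remains true with $h_z-\bar h$ in place of $h_z$. Writing $yy'$ for the coordinatewise product, define
$$\mathsf K_1(y|x)=2^{-L}\Big(1+\frac{\theta_1}tf_x(y)\Big),\qquad\mathsf K_i(y'|y)=2^{-L}\Big(1+\frac{\theta_i}tg(yy')\Big)\quad(1<i<r),$$
$$\mathsf K_r(z|y)=\mu(z)\Big(1+\frac{\theta_r}{2t}\big(h_z(y)-\bar h(y)\big)\Big).$$
These are Markov kernels, and the likelihood ratios of $\mathsf K_i$ are at most $\frac{1+\theta_i}{1-\theta_i}=e^{\varepsilon_i}$. Convolution multiplies Fourier coefficients, and the scalar factors have product one. By (9), the product of the kernels is $\mu(z)(1+A_{\mathsf K}(x,z))=\mathsf K(z|x)$.

Finally, $3\sinh(\varepsilon/14)\le\frac12\tanh(\varepsilon/2)$ for $\varepsilon\le1$. Since $r\ge2$, this gives $2\prod_i\sinh(\varepsilon_i/14)\le\lambda$, which proves the last assertion. ∎

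**Proof of Corollary 1.** By (3), an $\varepsilon$-LDP mechanism with $k$ inputs has $\Gamma_r(A_{\mathsf K})\le(e^\varepsilon-1)k^{(r-1)/2}$. The lower bound follows from Theorem 1.

For the upper bound, take a power of two $d\in(k/4,k/2]$ and extend (4) to $k$ inputs by repeating a row. If the extension is a cascade, then so is (4). In that case, $\tanh(\varepsilon/2)\le\Lambda d^{-(r-1)/2}$. Since $\Lambda<0.6$, this implies $\varepsilon\lesssim\Lambda k^{-(r-1)/2}$. ∎

**Proof of Theorem 2.** Choose integers $m\ge1+1/\delta$ and $L$ with $\delta'+(\delta')^L<1$. On input $x\in[m]^L$, let $\mathsf K$ output a uniformly random pair $(i,a)\in[L]\times[m]$ with $a\ne x_i$. Any two rows are within total variation distance $1/(m-1)$, so $\mathsf K$ is $(0,\delta)$-LDP.

Suppose that $\mathsf K=\mathsf K_1\mathsf K_2$ with both factors $(\varepsilon,\delta')$-LDP. For an intermediate letter $y$, let
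$$S_y=\{x:\mathsf K_1(y|x)>0\},\qquad O_y=\{z:\mathsf K_2(z|y)=0\}.$$
Privacy gives $\mathsf K_2(O_y|y')\le\delta'$ for all $y'$. A uniform input produces a uniform output, which is therefore a mixture of rows of $\mathsf K_2$. Thus $|O_y|\le\delta'Lm$. If $x\in S_y$, then $(i,x_i)\in O_y$ for every $i$. The AM–GM inequality now gives $|S_y|\le(\delta'm)^L$.

Privacy of $\mathsf K_1$ gives $\mathsf K_1(\{y:x'\in S_y\}\,|\,x)\ge1-\delta'$ for all $x,x'$. Averaging over $x'$ yields $(\delta')^L\ge1-\delta'$, a contradiction. ∎

**Proof of Lemma 2.** Take
$$\mathsf K_1(y|x)=2^{-L}\Big(1+\frac{\theta_1}{\sqrt e}R_{b_x}(y)\Big),\qquad\mathsf K_i(y'|y)=2^{-L}\Big(1+\frac{\theta_i}{\sqrt e}R_u(yy')\Big)\quad(2\le i\le r).$$
By (8), $\mathsf K_i$ is $\varepsilon_i$-LDP and has entries at most $2\cdot2^{-L}$. Multiplying the Fourier coefficients at $\{l\}$ gives the stated mean. ∎

**Proof of Theorem 3.** For the upper bound, fix $V$ and $G>\Gamma_{r+1}(V)$. Lemma 1(b) gives $V(x,j)=G\sum_lb_x(l)u_l^{r-1}c_j(l)$ with vectors of norm at most one. Under the cascade of Lemma 2, the statistic $G\langle c_j,Z\rangle/\beta$ has conditional mean $V(x,j)$ and second moment at most $2G^2/\beta^2$. Average it over the users and add $(W-V)(x_0,j)$ for a fixed $x_0$. The resulting risk is at most $\operatorname{osc}(W-V)^2+2G^2/(n\beta^2)$, and $n\beta^2\asymp N$.

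For the lower bound, suppose that some $\mathsf K\in\mathcal C(\boldsymbol\varepsilon)$ and $\Psi$ have risk at most $\alpha^2$, where $\alpha>0$. Put $t=(2en)^{-1/2}$ and let $w$ be a column of $W$.

If $\|(P-Q)A_{\mathsf K}\|_\mu\le t$, then (7) and Pinsker's inequality show that the two laws of $Z^n$ are within total variation distance $1/2$. Let $\Delta=(P-Q)w$. The squared distances from any estimate to the two targets sum to at least $\Delta^2/2$. Hence $2\alpha^2\ge\Delta^2/4$, so $\Delta\le\sqrt8\,\alpha$.

The pairs $(P,Q)$ form a compact convex set, so the minimax theorem gives
$$\begin{aligned}\inf_\phi\big\{\operatorname{osc}(w-T\phi)+t\|\phi\|_\mu\big\}&=\max_{P,Q}\inf_\phi\big\{(P-Q)w-\langle(P-Q)A_{\mathsf K},\phi\rangle_\mu+t\|\phi\|_\mu\big\}\\&=\max\big\{(P-Q)w:\|(P-Q)A_{\mathsf K}\|_\mu\le t\big\}<3\alpha .\end{aligned}$$
For each column $j$, choose $\phi_j$ for which the expression on the left is at most $3\alpha$, and set $V(\cdot,j)=T\phi_j$. Then $\operatorname{osc}(W-V)\le3\alpha$. By (5), (6) and Lemma 1(a) with $M=T_2\cdots T_r$,
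$$\Gamma_{r+1}(V)\le\Lambda\max_j\|\phi_j\|_\mu\le3\alpha\Lambda/t\lesssim\alpha\sqrt N.\qquad∎$$

**Proof of Corollary 2.** In Theorem 3, the choice $V=0$ gives the upper bound $1$. By Lemma 1(a), the choice $V=I_k$ gives $k^{r-1}/N$. For the remaining bound, we may assume $N\log k\ge1$. By Hoeffding's inequality, there are $k$ vectors in $\{\pm d^{-1/2}\}^d$ whose pairwise inner products are at most $2\sqrt{\log k/d}$ in absolute value. Their Gram matrix $V$ has $\Gamma_{r+1}(V)\le d^{(r-1)/2}$. Take $d=\lceil(N\log k)^{1/r}\rceil$.

For the lower bound, suppose that $\operatorname{osc}(I-V)\le\alpha$ and $\Gamma_{r+1}(V)\le\alpha\sqrt N$. We may assume $0<\alpha\le1/4$. Restrict $V$ to a principal submatrix of size $l=\min\{k,\lfloor1/(8\alpha^2)\rfloor\}\ge2$, and let $\Pi=I-\frac1l\mathbf 1\mathbf 1^\top$. The entries of $\Pi-\Pi V$ are at most $\alpha$ in absolute value, so
$$\|\Pi-\Pi V\|_{S_2}^2\le l/8\le(l-1)/4 .$$
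By Mirsky's inequality, at least $\frac59(l-1)\ge l/4$ singular values of $\Pi V$ are at least $1/4$. The same is then true of $V$. Uniform weights give $\alpha\sqrt N\ge\frac1{4l}(l/4)^{(r+1)/2}$. Thus $\alpha^2N\gtrsim\min\{k,\alpha^{-2}\}^{r-1}$, and the result follows from Theorem 3. ∎

**Proof of Lemma 3.** Let $\gamma=e^\varepsilon$ and $\ell(x,z)=\mathsf K(z|x)/\mu(z)$. Let $\bar\ell$ be $\ell$ clipped to $[1/\gamma,\gamma]$. By (2),
$$\sum_z\mu(z)|\ell-\bar\ell|(x,z)=\mathsf E_\gamma(\mathsf K(\cdot|x)\|\mu)+\gamma^{-1}\mathsf E_\gamma(\mu\|\mathsf K(\cdot|x))\le2\delta .$$
Also, $|\ell-\bar\ell|\le\ell+1$, so $\sum_xp_x|\ell-\bar\ell|(x,z)\le2$. By Schur's test, the operator with kernel $\ell-\bar\ell$ has norm at most $2\sqrt\delta$.

Next,
$$(\bar\ell-1)^2\le\frac{(\gamma-1)^2}\gamma\,\bar\ell\le4\sinh^2(\varepsilon/2)\,(1+\ell).$$
Hence the operator with kernel $\bar\ell-1$ has $S_2$-norm at most $\sqrt8\sinh(\varepsilon/2)$. Therefore $\sigma_j(T)\le2\sqrt\delta+\sqrt{8/j}\,\sinh(\varepsilon/2)$, and the Cauchy–Schwarz inequality completes the proof. ∎

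**Proof of Theorem 4.** For the lower bound, let $d=\lfloor k/2\rfloor$ and restrict the input to $\{\pm1\}\times[d]$. Lemma 3 and $\|T_i\|\le1$ give $\sigma_j(T_i)^2\le12\rho k/j$ for $j\le k$. Put $m=\lceil d/2\rceil\ge k/6$. By (5), Horn's inequality and $m!\ge(m/e)^m$,
$$\sigma_m(T)^2\le(12e\rho k/m)^r\le(200\rho)^r .$$

Consider $P_v(s,l)=(1+sv_l)/(2d)$ for $v\in[-\frac12,\frac12]^d$, and let $J(v)$ be the Fisher information matrix of one output. The model is affine in $v$ and $P_v\mathsf K\ge\frac12P_0\mathsf K$, so $J(v)\preceq2J(0)$. Moreover, $h^\top J(0)h=\|T^*\psi_h\|_\mu^2$, where $\psi_h(s,l)=sh_l$ has squared norm $\|h\|^2/d$ in $L^2(\mu_0)$. Hence at least $d/2$ eigenvalues of $J(0)$ are at most $(200\rho)^r/d$.

Give the coordinates of $v$ independent priors with density $2\cos^2(\pi t)$, whose Fisher information is $4\pi^2$. The matrix van Trees inequality [19] gives, for every estimator $\hat v$,
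$$\mathbb E\|\hat v-v\|^2\ge\operatorname{tr}\big(n\,\mathbb E[J(v)]+4\pi^2I\big)^{-1}\ge\frac{d/2}{2n(200\rho)^r/d+4\pi^2}.$$
Given $\hat P$, set $\hat v_l=d(\hat P(1,l)-\hat P(-1,l))$. Then $\|\hat P-P_v\|^2\ge\|\hat v-v\|^2/(2d^2)$, and the lower bound follows.

For the upper bound, we use two schemes. In the first, each stage keeps its input with probability $\delta$ and otherwise outputs an erasure symbol. The rescaled empirical distribution has risk at most $1/(n\delta^r)$.

The second scheme iterates a block Hadamard mechanism as in [15]. Let $B=\min\{\lceil e^\varepsilon\rceil,k\}$, let $D$ be the power of two in $[k/B,2k/B)$, and put
$$a=\frac{e^\varepsilon-1}{e^\varepsilon-1+2B}\ge\frac{1-e^{-\varepsilon}}5 .$$
Each stage acts on $[B]\times\{\pm1\}\times[D]$. With probability $a$, it keeps the first coordinate and applies (4), with $\theta=1$ and dimension $D$, to the other two. Otherwise it outputs a uniform symbol. Its likelihood ratios are at most $1+2Ba/(1-a)=e^\varepsilon$.

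Identify $(b,s,i)$ with the unit vector $s\,e_{(b,i)}\in\mathbb R^{BD}$, and encode the $k$ inputs as distinct basis vectors. One stage maps a vector $y$ to a unit vector with mean $(a/\sqrt D)\,Oy$, where $O=I_B\otimes H^\top/\sqrt D$ is orthogonal. Hence $(\sqrt D/a)^rO^{-r}Z$ is unbiased for $P$, and its average has risk at most $(D/a^2)^r/n$. Finally,
$$\frac{a^2}D\ge\frac{(1-e^{-\varepsilon})^2\min\{e^\varepsilon,k\}}{50k}\ge\frac1{200}\min\Big\{1,\frac{\sinh^2(\varepsilon/2)}k\Big\}.$$
The better of the two schemes has risk $\lesssim1/(n\rho^r)$. ∎

**Proof of Theorem 5.** We follow the idea of Yang and Barron [20], with a Gaussian observation in place of a covering. Let $p$ be the marginal law of $X_1$. Let $\sigma_j$ be the singular values of $T$ as a map from $L^2(\mu)$ to $L^2(p)$, padded with zeros. By Theorem 1, or by (6) when $r=1$,
$$\sum_j\sigma_j^{2/r}\le\Lambda^{2/r}. \tag{10}$$
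Put $v=P_\Theta A_{\mathsf K}\in L^2(\mu)$, and let $v_j$ be its coordinates in an orthonormal basis of right singular vectors. Jensen's inequality gives $\mathbb E[v_j^2]\le\sigma_j^2$. Since $\chi^2(P_\Theta\mathsf K\|\mu)=\|v\|_\mu^2$, we obtain $I(\Theta;Z^n)\le n\sum_j\sigma_j^2\le n\Lambda^2$.

For the second bound, let $Y_j=\sqrt n\,v_j+G_j$, where the $G_j$ are independent standard Gaussians, independent of everything else. The Gaussian capacity bound gives
$$I(\Theta;Y)\le\frac12\sum_j\log(1+n\sigma_j^2).$$
Let $\bar P=\mathbb E[P_\Theta|Y]$. By the variational formula for mutual information and (7),
$$I(\Theta;Z^n|Y)\le n\,\mathbb E\big[D_{\mathsf{KL}}(P_\Theta\mathsf K\|\bar P\mathsf K)\big]\le ne^{\varepsilon_r}\,\mathbb E\big\|v-\mathbb E[v|Y]\big\|_\mu^2\le e^{\varepsilon_r}\sum_j\frac{n\sigma_j^2}{1+n\sigma_j^2}.$$
The last step compares $\mathbb E[v_j|Y]$ with the best multiple of $Y_j$. Now $I(\Theta;Z^n)\le I(\Theta;Y)+I(\Theta;Z^n|Y)$. The bound follows from (10) and the inequalities $\log(1+t)\le rt^{1/r}$ and $t/(1+t)\le t^{1/r}$.

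For the lower bound, let $d=\lceil N^{1/r}\rceil$, let $\Theta$ be uniform on $\{\pm1\}^d$, and let every $X_i$ equal $\Theta$. Apply Lemma 2 with $b_x=x/\sqrt d$ and $u=\mathbf 1/\sqrt d$. Given $\Theta$, the $l$-th coordinates of the $n$ outputs are independent signs with mean $a\Theta_l$, where $a=\beta d^{-r/2}$. Their two possible joint laws have Bhattacharyya coefficient $(1-a^2)^{n/2}$. The binary entropy satisfies $h_{\mathsf b}(t)\le2\sqrt{t(1-t)}\log2$. Since the $\Theta_l$ are independent,
$$I(\Theta;Z^n)\ge\sum_lI(\Theta_l;Z^n)\ge d\big(1-(1-a^2)^{n/2}\big)\log2\gtrsim d\min\{1,N/d^r\}\gtrsim\min\{N,N^{1/r}\}.\qquad∎$$

**Proof of Corollary 3.** Lemma 2 with $b_x=x$ and $u=\mathbf 1/\sqrt d$ gives $\mathbb E[Z|X=x]=\beta d^{-(r-1)/2}x$ and $\|Z\|^2=d$. The rescaled average of the outputs has risk at most $d^r/(n\beta^2)$. The zero estimator has risk at most one.

For the lower bound, let $\Theta$ be uniform on $\{\pm1\}^d$ and let $0<\alpha\le1/2$. Let $P_\Theta$ put mass $\alpha$ at $\Theta/\sqrt d$ and the remaining mass at zero. The kernel from $\Theta$ to the output of the first stage has likelihood ratios at most $1+\alpha(e^{\varepsilon_1}-1)\le e^{2\alpha\varepsilon_1}$. Theorem 5, with $2\alpha\varepsilon_1$ in place of $\varepsilon_1$, gives $I(\Theta;Z^n)\lesssim(\alpha^2N)^{1/r}$.

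Choose $\alpha^2=\min\{1/4,\,c\,d^r/N\}$, with $c=c(r)>0$ small enough that $I(\Theta;Z^n)\le d/10$. Let $t$ be the expected fraction of coordinates in which the sign of the estimate differs from $\Theta$. Coordinatewise Fano's inequality and concavity give $d(\log2-h_{\mathsf b}(t))\le d/10$, so $t\ge1/4$. Each wrong sign contributes at least $\alpha^2/d$ to the loss. The risk is therefore at least $\alpha^2/4$. ∎
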